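\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}

\title{Sharp Distribution-Free Bounds for the Weighted Integrated Square Error of the Grenander Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shashiashvili (2018) bounded the weighted integrated square error of the Grenander estimator by twice the Kolmogorov--Smirnov statistic. We ask how small such a bound can be if it depends only on $F(X_1),\dots,F(X_n)$ and holds for all nonincreasing densities on $[0,1]$. For the Kolmogorov--Smirnov statistic the best constant is exactly $2-1/(2n)$. We then construct an explicit statistic $S_n$ such that the error never exceeds $6S_n$. Up to an absolute constant, this is, sample by sample, the smallest bound invariant under rotations modulo one. For i.i.d.\ observations every bound, invariant or not, is at least $c\varepsilon^2S_n$ with probability at least $1-\varepsilon$, and the smallest bound has upper $\alpha$-quantile of exact order $\min\{1,n^{-2/3}+n^{-1}\ln(1/\alpha)\}$ for $\alpha\le1/2$. Every bound invariant under reflection loses a factor of order at least $\ln n$ on some samples.
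\end{abstract}

\section{Introduction}

The maximum likelihood estimator of a nonincreasing density was found by Grenander (1956), and its error has mostly been studied with the density fixed in advance. Prakasa Rao (1969) obtained the pointwise limit law, and Birg\'e (1989) gave nonasymptotic bounds for the $L_1$-risk. The squared Hellinger error is of order at most $n^{-2/3}$ for bounded densities on $[0,1]$ (see van de Geer (2000)). Limit laws for $L_p$-errors were proved under smoothness assumptions by Kulikov and Lopuha\"a (2005) and Durot (2007). Fewer results hold for each individual sample. Marshall's lemma (1970) is the classical one. Yang and Barber (2019) proved a contraction inequality in a sliding window norm, which gives the cube root rate up to a logarithm for Lipschitz densities bounded away from zero. The work closest to ours is Shashiashvili (2018), whose inequality needs no assumption except monotonicity.

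Let $X_1,\dots,X_n$ be i.i.d.\ with a nonincreasing, possibly unbounded, density $f$ on $[0,1]$ and distribution function $F$. All densities are taken right-continuous and equal to zero on $[1,\infty)$. Denote by $F_n$ the empirical distribution function, by $\widehat F_n$ its least concave majorant, and by $\widehat f_n$ the right derivative of $\widehat F_n$. Except at finitely many points, $\widehat f_n$ is the Grenander estimator. Shashiashvili's inequality reads
\begin{equation}\label{source}
\int_0^1(\widehat f_n(x)-f(x))^2x\,dx\le 2D_n,\qquad D_n=\sup_x|F_n(x)-F(x)|.
\end{equation}
He deduced that the risk is at most $\sqrt{2\pi/n}$, and that the error is at most $\sqrt{2\ln(2/\alpha)/n}$ with probability at least $1-\alpha$.

The right-hand side of \eqref{source} depends only on the uniform variables $U_i=F(X_i)$. Our aim is to find how far it can be lowered while keeping this property. Let $Q$ be the inverse of $F$ on the support of $f$. For $\bu=(u_1,\dots,u_n)\in(0,1)^n$, let $L(f,\bu)$ be the left-hand side of \eqref{source} for the sample $X_i=Q(u_i)$. We call $B$ a \emph{distribution-free bound} if $L(f,\bu)\le B(\bu)$ for all $f$ and $\bu$. The smallest such bound is
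\begin{equation}
T_n(\bu)=\sup_f L(f,\bu).
\end{equation}
In this supremum the density is chosen after $\bu$ has been seen, so results for a fixed density give no upper bound for $T_n$.

Put
\begin{equation}
\Gamma(u)=\frac1n\sum_{i=1}^n\one\{u_i\le u\},\qquad \Delta(u)=\Gamma(u)-u,\qquad 0\le u\le1,
\end{equation}
so that $D_n=\sup|\Delta|$. Extend $\Delta$ with period one, and $\Gamma$ accordingly. An \emph{arc} is an open interval $I$ of length $|I|\le1$, considered modulo one. For $0<\eta\le1$ we call $I$ an \emph{$\eta$-descent} if one of its endpoints $z$, the \emph{summit}, satisfies
\begin{equation}\label{descent}
\Delta(u)\le\Delta(z)-\eta|u-z|\quad\text{for all }u\in I.
\end{equation}
Define
\begin{equation}\label{S}
N(\eta,\lambda)=\sup\sum_j(\eta|I_j|-\lambda)_+,\qquad
S_n(\bu)=\inf_{\lambda>0}\Big\{\lambda+\int_0^1N(\eta,\lambda)\,d\eta\Big\},
\end{equation}
where the supremum is over finite families of disjoint $\eta$-descents. Every $\eta$-descent has $\eta|I|\le\sup\Delta-\inf\Delta$. Hence
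\begin{equation}\label{kuiper}
S_n\le\sup\Delta-\inf\Delta\le\min\{1,2D_n\}.
\end{equation}
The middle term is Kuiper's statistic. Like that statistic, $S_n$ is unchanged by the rotation $\bu\mapsto\bu+\theta$ of all points modulo one, which only translates the graph of $\Delta$. We always disregard the finitely many $\theta$ that carry some $u_i$ to $0$.

In Section \ref{sec2} we first show that the best constant in \eqref{source} is $2-1/(2n)$ (Theorem \ref{th1}). Our main result (Theorem \ref{th2}) is that, for every $n$, every $\bu$ and $0<\varepsilon<1$,
\begin{equation}\label{mainintro}
2^{-18}\varepsilon^2S_n(\bu)\le T_n(\bu+\theta)\le6S_n(\bu).
\end{equation}
The upper bound holds for all rotations $\theta$, and the lower bound holds outside a set of rotations of measure at most $\varepsilon$. An example shows that some rotations must be excluded. We have not tried to optimize the two constants.

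We draw two consequences. For i.i.d.\ observations the upper $\alpha$-quantile of $T_n$ has exact order $\min\{1,n^{-2/3}+n^{-1}\ln(1/\alpha)\}$ for $\alpha\le1/2$. Thus the order $n^{-2/3}$, familiar for one smooth density, holds for all nonincreasing densities simultaneously, without a logarithm. Secondly, the one-sided form of \eqref{descent} is essential. A bound that is unchanged by the reflection $u_i\mapsto1-u_i$, as the classical two-sided statistics are, exceeds $T_n$ by a factor of order at least $\ln n$ on some samples.

\section{The statements and the proofs of the auxiliary lemmas and of the main theorem}\label{sec2}

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. We shall use Khinchine's representation of a nonincreasing density as a mixture of uniform densities. The measure $\mu(dy)=-y\,df(y)$ is a probability measure on $(0,1]$, and
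\begin{equation}\label{khin}
f(x)=\int_{(x,1]}\frac{\mu(dy)}y,\qquad \mu((0,x])=F(x)-xf(x).
\end{equation}
In particular, $xf(x)\le1$. The first lemma refines the integration by parts argument of Shashiashvili (2018).

\begin{lemma}\label{l1}
Let $f_1,f_2$ be nonincreasing densities on $[0,1]$ with distribution functions $F_1,F_2$, and let $D=\sup|F_1-F_2|$. Then
\[
d^2:=\int_0^1(f_1(x)-f_2(x))^2x\,dx\le2D-D^2.
\]
\end{lemma}

\begin{proof}
Assume $D>0$. Put $\Phi=F_1-F_2$, $\varphi=f_1-f_2$, $\sigma=\mu_1-\mu_2$, and $H(x)=\sigma((0,x])=\Phi(x)-x\varphi(x)$. For $0<z\le1$,
\begin{equation}\label{parts}
\int_{[z,1]}\Phi\,d\sigma=-\Phi(z)H(z-)-\int_z^1\varphi H\,dx.
\end{equation}
Letting $z\downarrow0$ and using $\int_0^1\varphi\Phi\,dx=0$, we obtain
\begin{equation}\label{identity}
d^2=\int\Phi\,d\sigma.
\end{equation}
By \eqref{khin} and Fubini's theorem,
\[
z|\varphi(z-)|+\int_z^1|\varphi|\,dx\le\int_{[z,1]}\Big(\frac zy+\frac{y-z}y\Big)|\sigma|(dy)=|\sigma|([z,1]).
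\]
The measure $D|\sigma|-\Phi\sigma$ is nonnegative and has total mass at most $2D-d^2$. Its mass on $[z,1]$ can be bounded below by \eqref{parts} and the last display, which gives
\begin{equation}\label{deficit}
2D-d^2\ge D|H(z-)-\Phi(z)|+\Phi(z)H(z-)+\int_z^1(D|\varphi|+\varphi H)\,dx.
\end{equation}

Since $\Phi(x)=x\int_x^1H(y)y^{-2}dy$, we have $|\Phi(x)|\le(1-x)\sup|H|$, and so $\sup|H|>D$. Take $z=\sup\{x:|H(x)|>D\}$. Then the integral in \eqref{deficit} is nonnegative, and $|H(z-)|\ge D$ because $H$ is right-continuous. Interchanging $f_1$ and $f_2$ if necessary, suppose that $H(z-)\ge D$. The first two terms on the right of \eqref{deficit} then sum to
\[
D^2+(H(z-)-D)(D+\Phi(z))\ge D^2.\qedhere
\]
\end{proof}

Give distribution functions the uniform norm. The points $Q(u_i)>0$ depend continuously on $(F,\bu)$, and $\widehat F_n$ depends continuously on these points. By Lemma \ref{l1} and the triangle inequality, $L$ is jointly continuous. Hence the supremum defining $T_n$ may be taken over a fixed countable set of densities with finitely many steps. It follows that $T_n$ is measurable. It also follows that a bound which holds only with probability one for each $f$ is still at least $T_n$ almost everywhere.

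We now pass to the scale $u=F(x)$. For $0<u<1$ and $x=Q(u)$, set
\[
h(u)=xf(x),\qquad \widehat h(u)=x\widehat f_n(x),\qquad \rho(u)=\frac{\widehat f_n(x)}{f(x)},\qquad G(u)=\widehat F_n(x)-u.
\]
Then, with $G(0)=G(1)=0$,
\begin{equation}\label{uscale}
L(f,\bu)=\int_0^1h(\rho-1)^2du,\qquad G(u)=\int_0^u(\rho-1)\,dv,\qquad G\ge\Delta.
\end{equation}
The \emph{knots} are $0$ and the values $F(x)$ at the jump points $x$ of $\widehat f_n$. At every knot $G=\Delta$, and $\rho$ can jump downward only at a knot.

The next lemma is a periodic form of F.~Riesz's rising sun lemma.

\begin{lemma}\label{l2}
Let $0<\eta\le1$, $Y(u)=\Delta(u)-\eta u$, and
\[
O_\eta=\{u\in\mathbb R:\ Y(v)>Y(u)\text{ for some }v>u\}.
\]
Modulo one, $O_\eta$ is a union of disjoint $\eta$-descents $(a,b)$, each satisfying $\Gamma(b)-\Gamma(a)\le2(b-a)$.
\end{lemma}

\begin{proof}
The function $Y$ is upper semicontinuous and $Y(u+1)=Y(u)-\eta$. Thus $O_\eta$ is open and periodic, and $Y$ attains its maximum on each half-line $[u,\infty)$ at a point outside $O_\eta$. Let $(a,b)$ be a component of $O_\eta$ and $u\in(a,b)$. A maximizer on $[u,\infty)$ lies in $[b,\infty)$, and $b\notin O_\eta$, so $Y(u)\le Y(b)$. This is \eqref{descent} with summit $b$. Finally, $a\notin O_\eta$ gives $Y(b)\le Y(a)$, that is, $\Gamma(b)-\Gamma(a)\le(1+\eta)(b-a)$.
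\end{proof}

Call a finite family of pairs $(I_j,\eta_j)$ \emph{admissible} if each $I_j$ is an $\eta_j$-descent, $\eta_j\in\{\frac12,\frac14,\dots\}$, $\sum_j\eta_j\le1$, and arcs with the same value of $\eta_j$ are disjoint. Its \emph{weight} is $W=\sum_j\eta_j^2|I_j|$. At a given point, the values $\eta_j$ of the arcs covering it are distinct powers of two, so each exceeds the sum of all the smaller ones. Expanding the square, we get
\begin{equation}\label{square}
\int_0^1\Big(\sum_j\eta_j\one_{I_j}\Big)^2du\le3W.
\end{equation}

\begin{lemma}\label{l3}
For every $\bu$ there is an admissible family of weight at least $S_n(\bu)/8$.
\end{lemma}

\begin{proof}
Assume $S=S_n(\bu)>0$. For $k\ge1$, let $\ell_k$ be the supremum of the total lengths of families of disjoint $2^{-k}$-descents $I$ with $2^{-k}|I|>S/4$. If $2^{-k}<\eta\le2^{1-k}$, then every $\eta$-descent with $\eta|I|>S/2$ is of this kind. Hence $N(\eta,S/2)\le2^{1-k}\ell_k$, and \eqref{S} gives
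\[
\frac S2\le\int_0^1N(\eta,S/2)\,d\eta\le2\sum_{k\ge1}4^{-k}\ell_k.
\]
We can therefore choose finitely many such descents, disjoint for each $k$, with $\sum_j\eta_j^2|I_j|\ge S/8$. If $\sum_j\eta_j\le1$, we are done. Otherwise delete arcs one at a time until $\frac12<\sum_j\eta_j\le1$. Each remaining arc has $\eta_j|I_j|>S/4$, so the weight still exceeds $S/8$.
\end{proof}

The following construction produces the unfavourable densities. We let the density drop in the middle of each descent. The estimator then makes an error whether or not it has a knot nearby.

\begin{lemma}\label{l4}
Suppose that $\bu$ has an admissible family of weight $W>0$ whose arcs lie in $(\delta,1)$, where $\delta>0$. Then there is a nonincreasing step density $f$, with values in $[1,e]$ on its support, such that
\[
L(f,\bu)\ge\frac{\delta W}{192e}.
\]
\end{lemma}

\begin{proof}
Let $m_j$ be the midpoint of $I_j$, and put
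\[
Q(u)=\int_0^u\exp\Big(-1+\sum_j\eta_j\one\{v\ge m_j\}\Big)dv.
\]
This function is convex and $e^{-1}\le Q'\le1$. It is therefore the quantile function of a nonincreasing step density on $[0,1]$, with $f\circ Q=1/Q'$ and $h(u)\ge u/e$. We claim that, for every $j$,
\begin{equation}\label{local}
\int_{I_j}|\rho-1|\,du\ge\frac18\eta_j|I_j|.
\end{equation}

Let $z$ be the summit of $I_j$. If the open middle half of $I_j$ contains a knot $\kappa$, then \eqref{uscale} and \eqref{descent} give
\[
\int_{I_j}|\rho-1|\,du\ge G(z)-G(\kappa)\ge\Delta(z)-\Delta(\kappa)\ge\frac14\eta_j|I_j|.
\]
Otherwise $\widehat f_n\circ Q$ is constant on the middle half. For $u$ in the interior of the second quarter of $I_j$ and $u'=u+|I_j|/4$, we then have $\rho(u')\ge e^{\eta_j}\rho(u)$. Hence
\[
|\rho(u)-1|+|\rho(u')-1|\ge1-\rho(u)+e^{-\eta_j}(\rho(u')-1)\ge1-e^{-\eta_j}\ge\frac{\eta_j}2.
\]
Integrating over the second quarter proves \eqref{local}.

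Multiply \eqref{local} by $\eta_j$ and sum over $j$. The Cauchy--Schwarz inequality and \eqref{square} yield
\[
\frac{W^2}{64}\le3W\int_\delta^1(\rho-1)^2du.
\]
Since $h\ge\delta/e$ on $(\delta,1)$, the lemma follows from \eqref{uscale}.
\end{proof}

We can now state the results, beginning with the Kolmogorov--Smirnov statistic itself.

\begin{thm}\label{th1}
For every $n\ge1$, every nonincreasing density $f$ on $[0,1]$ and every $\bu\in(0,1)^n$,
\begin{equation}\label{sharpKS}
L(f,\bu)\le2D_n-D_n^2\le\Big(2-\frac1{2n}\Big)D_n.
\end{equation}
For every $K<2-1/(2n)$ there is a nonincreasing step density for which the error exceeds $KD_n$ with positive probability.
\end{thm}

\begin{proof}
Marshall's lemma states that $\sup|\widehat F_n-F|\le D_n$. The function $2D-D^2$ increases on $[0,1]$, so Lemma \ref{l1} gives the first inequality. The second holds because $D_n\ge1/(2n)$.

For the example take a small $t>0$ and $a_j=t^{2(n-j)}$, $0\le j\le n$. Define $f$ by \eqref{khin}, where $\mu$ has mass $1/(2n)$ at each of $a_0,a_n$ and mass $1/n$ at every other $a_j$. Consider the sample $x_j=ta_j$, $1\le j\le n$. As $t\downarrow0$, we have $F(x_j)\to(2j-1)/(2n)$, so $D_n\to1/(2n)$.

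For small $t$, the slope of $\widehat F_n$ on $(x_{j-1},x_j)$ is $1/(n(x_j-x_{j-1}))$, where $x_0=0$. The mixing measure $\widehat\mu$ of $\widehat f_n$ is thus carried by the points $x_j$, and each of its masses tends to $1/n$. With $\sigma=\widehat\mu-\mu$, formula \eqref{khin} gives
\[
L=\frac12\iint\frac{\min(y,y')}{\max(y,y')}\,\sigma(dy)\,\sigma(dy').
\]
The kernel is at most $t$ at any two distinct atoms. Therefore
\[
L\to\frac12\Big(\frac{2n-1}{n^2}+\frac2{4n^2}\Big)=\Big(2-\frac1{2n}\Big)\frac1{2n}.
\]
For small $t$ we have $L>KD_n$ at this sample. By continuity the same is true on an open set of vectors $\bu$.
\end{proof}

\begin{thm}[Main result]\label{th2}
Let $n\ge1$, $\bu\in(0,1)^n$ and $0<\varepsilon<1$.

{\rm(a)} For every nonincreasing density $f$ on $[0,1]$ we have $L(f,\bu)\le6S_n(\bu)$.

{\rm(b)} For each $\theta\in[0,1)$ outside a set of measure at most $\varepsilon$, there is a nonincreasing step density $f$, with values in $[1,e]$ on its support, such that
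\[
L(f,\bu+\theta)\ge2^{-18}\varepsilon^2S_n(\bu).
\]

{\rm(c)} Every rotation invariant distribution-free bound is at least $2^{-18}S_n$ at every sample. For i.i.d.\ observations,
\[
P\big(2^{-18}\varepsilon^2S_n\le T_n\le6S_n\big)\ge1-\varepsilon.
\]
\end{thm}

\begin{proof}
(a) By continuity we may assume that $f$ has finitely many steps. Then $\rho$ is a step function, and it vanishes near $1$. The functions $h$ and $\widehat h$ take values in $[0,1]$, start at zero, have slopes $1$ and $\rho$ between their jumps, and jump only downward. Put $h(1)=\widehat h(1)=0$. Since $\int_0^1\rho\,du=1$, the jumps of each function have total size one. Fix $\lambda>0$.

Consider first the set where $\rho<1$. For $(\eta,y)\in(0,1)^2$ let
\[
A(\eta,y)=\{u\in(0,1):\ 1-\rho(u)>\eta,\ h(u)>y\},
\]
and let $k(\eta,y)$ be the number of its components. By Fubini's theorem,
\begin{equation}\label{layer}
\int_{\{\rho<1\}}h(1-\rho)^2du=2\iint\eta\,|A(\eta,y)|\,d\eta\,dy.
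\end{equation}
The left endpoint $a$ of a component of $\{1-\rho>\eta\}$ is $0$ or a downward jump of $\rho$, and hence is a knot. On this component,
\[
\Delta(u)\le G(u)\le G(a)-\eta(u-a)=\Delta(a)-\eta(u-a),
\]
so its interior is an $\eta$-descent. At most $k(\eta,y)$ of these components meet $A(\eta,y)$. Consequently,
\begin{equation}\label{neg}
\eta\,|A(\eta,y)|\le\lambda k(\eta,y)+N(\eta,\lambda).
\end{equation}

We next show that
\begin{equation}\label{count}
\iint k(\eta,y)\,d\eta\,dy\le1.
\end{equation}
The pairs $(\eta,y)$ with $u\in A(\eta,y)$ form a rectangle $R(u)$ with a corner at the origin and sides $(1-\widehat h(u)/h(u))_+$ and $h(u)$. We take it to be empty when $h(u)=0$. Between the jumps of $h$ and $\widehat h$ the rectangle can only grow. Counting components by their right endpoints, we see that the integral in \eqref{count} is the sum of the areas of $R(u-)\setminus R(u)$ over the jump points, including $u=1$.

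The area of $R(u-)$ is $(h(u-)-\widehat h(u-))_+$. Both functions jump downward, so $R(u-)\cap R(u)$ contains the rectangle with sides $(1-\widehat h(u-)/h(u))_+$ and $h(u)$. Its area is $(h(u)-\widehat h(u-))_+$. The area lost at $u$ is therefore at most $h(u-)-h(u)$, and summation proves \eqref{count}. From \eqref{layer}--\eqref{count},
\begin{equation}\label{negfinal}
\int_{\{\rho<1\}}h(1-\rho)^2du\le2\Big(\lambda+\int_0^1N(\eta,\lambda)\,d\eta\Big).
\end{equation}

On the set where $\rho>1$ we interchange the roles of $h$ and $\widehat h$. Let
\[
\widehat A(\eta,y)=\{u\in(0,1):\ \widehat h(u)>y,\ 1-1/\rho(u)>\eta\}
\]
have $\widehat k(\eta,y)$ components. The proof of \eqref{count} is symmetric in the two functions, so $\iint\widehat k\,d\eta\,dy\le1$. The identity $h(\rho-1)^2=\widehat h(1-1/\rho)^2\rho$ gives
\begin{equation}\label{layer2}
\int_{\{\rho>1\}}h(\rho-1)^2du=2\iint\eta\Big(\int_{\widehat A(\eta,y)}\rho\,du\Big)d\eta\,dy.
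\end{equation}

Let $I$ be a component of $\{\rho>1/(1-\eta)\}$, with endpoints $a<b$. Then $b$ is a knot and $\rho>1+\eta$ on $I$. Thus, for $u\in I$,
\[
\Delta(b)-\Delta(u)\ge G(b)-G(u)>\eta(b-u),
\]
which shows that $I\subset O_\eta$. Moreover,
\[
\int_I\rho\,du=G(b)-G(a)+b-a\le\Gamma(b)-\Gamma(a).
\]
By Lemma \ref{l2}, the integrals $\int_I\rho\,du$ over all components $I$ lying in one arc $J$ of $O_\eta$ have sum at most $2|J|$. The arcs $J$ are disjoint $\eta$-descents, and at most $\widehat k(\eta,y)$ of them meet $\widehat A(\eta,y)$. Hence
\[
\eta\int_{\widehat A(\eta,y)}\rho\,du\le2\big(\lambda\widehat k(\eta,y)+N(\eta,\lambda)\big).
\]
So \eqref{layer2} is at most $4(\lambda+\int_0^1N(\eta,\lambda)\,d\eta)$. Add \eqref{negfinal} and take the infimum over $\lambda$ to obtain (a).

(b) Assume $S_n(\bu)>0$ and put $\delta=\varepsilon/4$. Take the family of Lemma \ref{l3} and shrink each arc toward its summit by the factor $\delta$. The new family is admissible, has weight at least $\delta S_n(\bu)/8$, and consists of arcs of length at most $\delta$. Its rotation by $\theta$ is admissible for $\bu+\theta$.

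A given rotated arc fails to lie in $(\delta,1)$ only for a set of $\theta$ of measure at most $2\delta$. By Markov's inequality, outside a set of measure at most $4\delta=\varepsilon$, the arcs that do lie in $(\delta,1)$ carry at least half of the weight. Lemma \ref{l4}, applied to these arcs, gives a density with
\[
L(f,\bu+\theta)\ge\frac{\delta}{192e}\cdot\frac{\delta S_n(\bu)}{16}\ge2^{-18}\varepsilon^2S_n(\bu).
\]

(c) For an invariant bound $B$, part (b) gives $B(\bu)=B(\bu+\theta)\ge2^{-18}\varepsilon^2S_n(\bu)$ with a suitable $\theta$. Now let $\varepsilon\uparrow1$. The probability statement follows from (a), (b) and Fubini's theorem, since rotations preserve both $S_n$ and the law of $(U_1,\dots,U_n)$.
\end{proof}

The exceptional rotations in (b) cannot be removed. Let $m=\lfloor\sqrt n\rfloor$, and take $u_i=1/(2n)$ for $i\le m$ and $u_i=(2i-1)/(2n)$ for $i>m$. The gap following the first $m$ points has length $m/n$ and is an $\eta$-descent for every $\eta$. Hence $S_n\ge m/(2n)$. On the other hand, for every $f$, identity \eqref{identity} gives
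\[
L=\int G\circ F\,d\widehat\mu-\int G\circ F\,d\mu,
\]
where $\widehat\mu$ is the mixing measure of $\widehat f_n$. Here $G\ge-1/(2n)$ everywhere, and $G=1/(2n)$ at each positive knot other than $u_1$. If $u_1$ is a knot, then both $G(u_1)$ and $\widehat\mu(\{Q(u_1)\})$ are at most $m/n$. So $T_n\le(m/n)^2+1/n\le2/n$, which is of smaller order than $S_n$.

We turn to the consequences of the main theorem. The first one shows how far the confidence and risk bounds derived from \eqref{source} can be improved by changing the statistic.

\begin{cor}\label{c1}
Let the observations be i.i.d., and put $q_n(\alpha)=\inf\{s:P(T_n>s)\le\alpha\}$. For all $n\ge1$ and $0<\alpha\le1/2$,
\[
c\min\Big\{1,\,n^{-2/3}+\frac{\ln(1/\alpha)}n\Big\}\le q_n(\alpha)\le C\min\Big\{1,\,n^{-2/3}+\frac{\ln(1/\alpha)}n\Big\}.
\]
In particular, $cn^{-2/3}\le E\sup_fL(f,(U_1,\dots,U_n))\le Cn^{-2/3}$.
\end{cor}

\begin{proof}
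For $0<r\le1$, let $\mathcal H_r$ be the class of step functions $\psi$ on $(0,1)$ with $|\psi|\le1$, total variation at most $2$, and $\int\psi^2du<4r$. Put $Z_r=\sup_{\psi\in\mathcal H_r}\int\psi\,d\Delta$. Functions with rational values and jump points suffice in this supremum.

Suppose that $S_n\ge8r$, and take an admissible family of weight $W\ge r$ from Lemma \ref{l3}. If $I_j=(a,b)$ has summit $b$, put $\psi_j=\one_{(a,b]}$. If it has summit $a$, put $\psi_j=-\one_{(a,b)}$. Both are read modulo one, and in both cases $\int\psi_j\,d\Delta\ge\eta_j|I_j|$. By \eqref{square}, the function $\psi=(r/W)\sum_j\eta_j\psi_j$ belongs to $\mathcal H_r$, and $\int\psi\,d\Delta\ge r$. We conclude that
\begin{equation}\label{incl}
\{S_n\ge8r\}\subset\{Z_r\ge r\}.
\end{equation}

The functions in $\mathcal H_r$ are differences of uniformly bounded monotone functions. Their $L_2$ bracketing entropy at level $s$ is therefore at most $C/s$ (van der Vaart and Wellner (1996), Theorem 2.7.5). Lemma 3.4.2 of the same book bounds $EZ_r$ by $C(Jn^{-1/2}+J^2/(rn))$, where $J=\int_0^{2\sqrt r}\sqrt{1+C/s}\,ds\le Cr^{1/4}$. Thus
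\[
EZ_r\le C\big(r^{1/4}n^{-1/2}+r^{-1/2}n^{-1}\big).
\]
The class is bounded by one and has variances at most $4r$. Talagrand's inequality, in the form of Bousquet (2002), gives with probability at least $1-e^{-t}$
\[
Z_r\le2EZ_r+C\big(\sqrt{rt/n}+t/n\big).
\]
Take $r=M(n^{-2/3}+t/n)$. If $r\le1$, the right-hand side is at most $Cr(M^{-3/4}+M^{-3/2}+M^{-1/2}+M^{-1})$, which is less than $r$ for a large absolute constant $M$. By \eqref{incl},
\[
P\big(S_n\ge8M(n^{-2/3}+t/n)\big)\le e^{-t},\qquad t>0.
\]
When $r>1$ this holds by \eqref{kuiper}. Since $T_n\le\min\{1,6S_n\}$, the upper bounds of the corollary follow.

For the lower bound take first the uniform density. With probability $(1-s)^n$ all observations are below $1-s$, and then the error is at least $\int_{1-s}^1x\,dx\ge s/2$. Hence
\begin{equation}\label{lowq}
q_n(\alpha)\ge\tfrac12(1-\alpha^{1/n})\ge\tfrac14\min\{1,n^{-1}\ln(1/\alpha)\}.
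\end{equation}
Next take $f(x)=2(1-x)$. By Prakasa Rao (1969), for each $x\in(0,1)$ the variable $n^{1/3}(\widehat f_n(x)-f(x))$ has a continuous limit law. By dominated convergence there are $a>0$ and $n_1$ such that, for $n\ge n_1$, the set
\[
\{x\in(0,1):\ |\widehat f_n(x)-f(x)|\le an^{-1/3}\}
\]
has expected measure at most $1/8$. With probability at least $3/4$ its measure is at most $1/2$, and then the error is at least $a^2n^{-2/3}/8$. So $q_n(\alpha)\ge cn^{-2/3}$ for $n\ge n_1$. For $n<n_1$ this follows from \eqref{lowq}. Finally, $ET_n\ge q_n(1/2)/2$.
\end{proof}

The second consequence concerns the reflected sample $1-\bu=(1-u_1,\dots,1-u_n)$.

\begin{cor}\label{c2}
For all sufficiently large $n$ there is a set of samples of positive Lebesgue measure on which
\[
T_n(\bu)\le\frac{48}n,\qquad T_n(1-\bu)\ge\frac{c\ln n}n.
\]
On this set, every distribution-free bound with $B(1-\bu)=B(\bu)$ satisfies $B(\bu)\ge c(\ln n)T_n(\bu)$.
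\end{cor}

\begin{proof}
Let $m=\lceil\sqrt n\rceil$ and $w=1/(2m)$. Denote by $r(u)$ the distance from $u$ to $2w\mathbb Z$, and put
\[
\Delta_0(u)=\frac1n\ln(1+nr(u)),\qquad \gamma=\Delta_0(w)\sim\frac{\ln n}{2n}.
\]
Assume $n$ so large that $8/n<\gamma<w$. The function $u+\Delta_0(u)$ is a continuous, strictly increasing distribution function on $[0,1]$. Its quantiles of orders $(2i-1)/(2n)$ form a sample with $\sup|\Delta-\Delta_0|=1/(2n)$. Thus $\sup|\Delta-\Delta_0|\le1/n$ on a nonempty open set of samples. Let $\bu$ belong to this set.

Consider an $\eta$-descent of length $\ell$ with summit $z$. The closure of the half farther from $z$ contains a point $u$ with $r(u)\ge\min\{\ell/4,w\}$. Then $r(z)\le\min\{w,r(u)+\ell\}\le5r(u)$. By \eqref{descent} and the continuity of $\Delta_0$,
\[
\frac{\eta\ell}2\le\Delta_0(z)-\Delta_0(u)+\frac2n\le\frac{\ln5+2}n<\frac4n.
\]
Taking $\lambda=8/n$ in \eqref{S}, we get $S_n(\bu)\le8/n$.

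Let $\Delta^*$ correspond to the sample $1-\bu$. Since $\Delta_0$ is even, $\sup|\Delta^*+\Delta_0|\le1/n$. For $\gamma/(8w)\le\eta\le\gamma/(4w)$, let $z$ maximize $\Delta^*(u)+\eta u$ on $[0,w]$. The value at $0$ is at least $-1/n$. On $[w/2,w]$ we have $\Delta_0\ge\gamma/2$ by concavity, so the values there are at most $1/n-\gamma/4<-1/n$. Hence $z<w/2$, and $(z,w)$ is an $\eta$-descent of length at least $w/2$. The same argument applies in each of the $m$ periods of $\Delta_0$. As $m\gamma/(8w)=m^2\gamma/4\ge1$, we obtain
\[
S_n(1-\bu)\ge\inf_{\lambda>0}\Big\{\lambda+\frac{m\gamma}{8w}\Big(\frac\gamma{16}-\lambda\Big)_+\Big\}\ge\frac\gamma{16}.
\]

Apply Theorem \ref{th2} with $\varepsilon=1/2$. For a set of $\theta$ of measure at least $1/2$,
\[
T_n(\bu+\theta)\le\frac{48}n,\qquad T_n(1-(\bu+\theta))\ge2^{-24}\gamma.
\]
By Fubini's theorem, the samples $\bu+\theta$ obtained in this way contain a set of positive measure.
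\end{proof}

\begin{thebibliography}{99}

\bibitem{1} \textsc{Birg\'e, L.} (1989). The Grenander estimator: a nonasymptotic approach. \textit{Ann. Statist.} \textbf{17} 1532--1549.

\bibitem{2} \textsc{Bousquet, O.} (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \textit{C. R. Math. Acad. Sci. Paris} \textbf{334} 495--500.

\bibitem{3} \textsc{Durot, C.} (2007). On the $L_p$-error of monotonicity constrained estimators. \textit{Ann. Statist.} \textbf{35} 1080--1104.

\bibitem{4} \textsc{Grenander, U.} (1956). On the theory of mortality measurement. II. \textit{Skand. Aktuarietidskr.} \textbf{39} 125--153.

\bibitem{5} \textsc{Kulikov, V. N.} and \textsc{Lopuha\"a, H. P.} (2005). Asymptotic normality of the $L_k$-error of the Grenander estimator. \textit{Ann. Statist.} \textbf{33} 2228--2255.

\bibitem{6} \textsc{Marshall, A. W.} (1970). Discussion of Barlow and van Zwet's paper. In \textit{Nonparametric Techniques in Statistical Inference} (M. L. Puri, ed.) 174--176. Cambridge Univ. Press.

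\bibitem{7} \textsc{Prakasa Rao, B. L. S.} (1969). Estimation of a unimodal density. \textit{Sankhy\=a Ser. A} \textbf{31} 23--36.

\bibitem{8} \textsc{Shashiashvili, M.} (2018). Estimation of the weighted integrated square error of the Grenander estimator by the Kolmogorov--Smirnov statistic. arXiv:1810.03535.

\bibitem{9} \textsc{van de Geer, S.} (2000). \textit{Empirical Processes in M-Estimation}. Cambridge Univ. Press.

\bibitem{10} \textsc{van der Vaart, A. W.} and \textsc{Wellner, J. A.} (1996). \textit{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem{11} \textsc{Yang, F.} and \textsc{Barber, R. F.} (2019). Contraction and uniform convergence of isotonic regression. \textit{Electron. J. Stat.} \textbf{13} 646--677.

\end{thebibliography}
\end{document}
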